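# Linear stochastic approximation driven by Markov chains whose rate of change depends on the iterate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konda and Tsitsiklis proved that a linear stochastic approximation algorithm tracks a slowly varying Markov chain, assuming a bound on the rate of change of the chain that does not involve the iterate $r$. We determine how far this assumption can be relaxed while the others are kept. Let the step-sizes of the iterate and of the chain be proportional to $k^{-a}$ and $k^{-b}$, with $1/2<a<b\le 1$. The theorem survives a factor $(\log |r|)^p$ in the rate of change if and only if $p<b/(1-a)$. We then remove the normalization from the actor in their average-reward TD($\lambda$) actor-critic algorithm, and find a second threshold for finite problems. If $2a+b\ge 2$, tracking is restored by a small enough actor gain, which depends on the problem and the initial condition. If $2a+b<2$, there is a single-state problem on which the algorithm diverges with positive probability, for every actor gain and all initial parameters.

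*Keywords:* Stochastic approximation; Two time scales; Actor-critic algorithms; Instability

## 0. Introduction

An algorithm with a decreasing step-size can follow a moving target if the target slows down quickly enough. Konda and Tsitsiklis [6] proved this for a linear iteration in a vector $r_k$, driven by a Markov chain with a parameter $\theta_k$. The parameter moves by $\beta_kH_{k+1}$ at time $k$, and the moments of $H_k$ are assumed to be bounded.

In actor-critic algorithms, for which the theorem was developed, the natural choice of $H_{k+1}$ is linear in $r_k$. The argument then becomes circular: $r_k$ is bounded because $\theta_k$ is slow, and $\theta_k$ is slow because $r_k$ is bounded. The difficulty has been avoided by normalizing the actor's step [7], by projecting the critic [10,12], or by assuming that the iterates are bounded [5].

General stability theorems do not settle the matter. The method of Borkar and Meyn [3] was extended to two time scales in [8], and to uncontrolled Markov noise by Mahadevan et al. [9]. These results need update directions that are Lipschitz jointly in $(r,\theta)$, which a product $G_\theta(y)r$ is not unless $G_\theta$ is independent of $\theta$. On the negative side, [2] gives a linear iteration with Markov noise whose second moment diverges, but that iteration still converges with probability 1.

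We show that the circularity reflects an actual instability, and we locate its onset. For general linear iterations, we characterize the rates at which $H_{k+1}$ may grow with $|r_k|$. With the step-sizes of the abstract, the limit is a specific power of $\log|r_k|$. For the actor-critic algorithm of [7] without normalization, we show that the relevant quantity is $\beta_kt_k^2$, where $t_k$ is the accumulated step-size of the critic. If it is uniformly small, the critic tracks. If it is eventually large, and $\beta_k$ decreases regularly, the algorithm fails with positive probability on a problem with one state and one uniformly nondegenerate feature. We are not aware of earlier versions of either threshold.

Section 1 describes the actor-critic algorithm. Section 2 states the results, and Section 3 explains the ideas behind them. The proofs occupy Sections 4–8.

## 1. Motivation

Consider a finite Markov decision problem with reward $g$ and randomized policies $\mu_\theta(u\,|\,x)>0$. Let $\psi_\theta=\nabla_\theta\log\mu_\theta$, and let $\phi_\theta$ be a vector of features of the state-action pair. The pair $W_{k+1}$ is generated from $W_k$ using the policy $\mu_{\theta_k}$. Fix $\lambda\in[0,1)$ and put $Z_0=0$. The TD($\lambda$) actor-critic algorithm of [7], with the average reward estimated as in [6], is

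$$
\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k(g(W_k)-\alpha_k),\\
r_{k+1}&=r_k+\gamma_k\big(g(W_k)-\alpha_k+r_k'\phi_{\theta_k}(W_{k+1})-r_k'\phi_{\theta_k}(W_k)\big)Z_k,\\
Z_{k+1}&=\lambda Z_k+\phi_{\theta_k}(W_{k+1}),\\
\theta_{k+1}&=\theta_k+\beta_k\Gamma(r_k)\,r_k'\phi_{\theta_k}(W_{k+1})\,\psi_{\theta_k}(W_{k+1}).
\end{aligned}\tag{1}
$$

An *initial condition* is a deterministic choice of $(W_0,\alpha_0,r_0,\theta_0)$. The basic choice of features is the compatible one, $\phi_\theta=\psi_\theta$. We write $J(\theta)$ for the average reward of $\mu_\theta$.

The critic $(\alpha_k,r_k)$ obeys a linear iteration driven by $Y_{k+1}=(W_k,Z_k,W_{k+1},Z_{k+1})$. The policy gradient formula suggests $\Gamma\equiv1$. In [7], however, $|r|\Gamma(r)$ is required to be bounded, so that the theorem of [6] applies. We ask how much of this normalization is needed, and whether a small $\beta_k$ can replace it.

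## 2. Main results

Let $P_\theta$ be transition kernels on a Polish space, indexed by a Euclidean parameter. Starting from deterministic $r_0,\theta_0$, let

$$
\begin{aligned}
r_{k+1}&=r_k+\gamma_k\big(h_{\theta_k}(Y_{k+1})-G_{\theta_k}(Y_{k+1})r_k+\xi_{k+1}r_k\big),\\
\theta_{k+1}&=\theta_k+\beta_kH_{k+1},
\end{aligned}\tag{2}
$$

where $Y_k,H_k,\xi_k$ are adapted to a filtration $\mathscr F_k$. A sequence $X_k$ *has bounded moments* if $\sup_k\mathbf E|X_k|^d<\infty$ for every $d>0$. Sums and products of such sequences have bounded moments as well.

**Assumption 1.** The step-sizes $\gamma_k,\beta_k$ are positive, deterministic and non-increasing. Moreover, $\gamma_0\le1$, $\sum_k\gamma_k=\infty$, $\sum_k\gamma_k^2<\infty$, and $\sum_k(\beta_k/\gamma_k)^d<\infty$ for some $d>0$.

This assumption is in force throughout. We put $t_k=1+\sum_{l<k}\gamma_l$. The main example is

$$
\gamma_k=\gamma_0(k+1)^{-a},\qquad \beta_k=\beta_0(k+1)^{-b},\qquad \tfrac12<a<b\le1. \tag{3}
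$$

**Assumption 2.** Given $\mathscr F_k$, the law of $Y_{k+1}$ is $P_{\theta_k}(Y_k,\cdot)$ and the mean of $\xi_{k+1}$ is zero. The sequence $\xi_k$ has bounded moments.

**Assumption 3** (Poisson equation). For $f=h$ and $f=G$, there are a bounded Lipschitz function $\bar f(\theta)$ and functions $\hat f_\theta$, $L$ such that

$$
\hat f_\theta=f_\theta-\bar f(\theta)+P_\theta\hat f_\theta,\qquad
|(P_\theta\hat f_\theta)(y)-(P_{\bar\theta}\hat f_{\bar\theta})(y)|\le L(y)|\theta-\bar\theta|.
$$

The sequences $f_{\theta_k}(Y_{k+1})$, $\hat f_{\theta_k}(Y_{k+1})$ and $L(Y_k)$ have bounded moments.

**Assumption 4** (Positive definiteness). There is $\kappa>0$ with $r'\bar G(\theta)r\ge\kappa|r|^2$ for all $r,\theta$.

Assumptions 2–4 are those of [6], except that the moment bounds are written there for $f_{\theta_k}(Y_k)$ and $\hat f_{\theta_k}(Y_k)$. We use the indices that occur in (2). In our counterexamples these functions are bounded, so both versions hold. The next assumption is the new one, and [6] is the case $w\equiv1$.

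**Assumption 5** (Feedback). For a given non-decreasing $w:[0,\infty)\to[1,\infty)$, we have $|H_{k+1}|\le K_{k+1}w(|r_k|)$, where $K_k$ has bounded moments.

Let $\bar r(\theta)=\bar G(\theta)^{-1}\bar h(\theta)$. The iteration *tracks* if $|r_k-\bar r(\theta_k)|\to0$, w.p.1.

**Theorem 6.** *Fix $w$ and the step-sizes, and suppose that $t_k^\eta\beta_k$ is non-increasing for some $\eta>0$. Every iteration* (2) *that satisfies Assumptions* 2–5 *tracks if and only if*

$$
\inf_k\ \beta_k\,w(\mathrm e^{ct_k})=0\qquad\text{for every }c>0. \tag{4}
$$

*If* (4) *fails, there is a scalar example, driven by a four-state chain, in which $r_k\to\infty$ on every sample path.*

The step-sizes (3) satisfy the hypothesis with $\eta=1/4$, and for them $t_k$ is of order $k^{1-a}$. Thus $w(x)=\log^p(\mathrm e+x)$ is admissible exactly when $p<b/(1-a)$, and no positive power of $x$ is admissible.

We now return to (1). Call a finite problem *regular* if $\psi_\theta$ and $\phi_\theta$ are uniformly bounded, $\phi_\theta$ is Lipschitz in $\theta$, and the critic's iteration satisfies Assumptions 2–4, possibly after $\alpha_k$ is multiplied by a positive constant. Sufficient conditions are given in [7]. For our example, we check regularity directly.

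**Theorem 7.** *Fix $\lambda\in[0,1)$, and consider* (1) *with $\Gamma\equiv1$.*

(a) *For every regular problem, initial condition and sequence $\{\gamma_k\}$, there is $\delta>0$ such that the critic tracks whenever $\sup_k\beta_kt_k^2\le\delta$.*

(b) *There are a constant $\delta^*$ and a regular single-state problem, with scalar $\theta$ and $\phi_\theta=\psi_\theta$, that have the following property. Suppose that*

$$
\liminf_k\beta_kt_k^2\ge\delta^*,\qquad \log(\beta_k/\beta_{k+1})=o(\gamma_k).
$$

*Then, from every initial condition, there is positive probability that $\beta_kr_k$ eventually stays between two positive constants and $J(\theta_k)$ does not converge.*

For the step-sizes (3), part (a) applies if $2a+b\ge2$ and $\beta_0$ is small. Part (b) applies if $2a+b<2$, however small $\gamma_0$ and $\beta_0$ are.

The last theorem shows that $\delta$ must depend on the initial condition. It also shows that the exponent $b/(1-a)$ is critical for the actor-critic algorithm itself. For $p>0$, let $\Gamma_p(r)=\min\{1,\log^p(\mathrm e+|r|)/|r|\}$.

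**Theorem 8.** *Consider* (1) *with the step-sizes* (3). *If $\Gamma=\Gamma_p$ with $p<b/(1-a)$, the critic tracks for every regular problem and initial condition. If $\Gamma=\Gamma_p$ with $p>b/(1-a)$, or if $\Gamma\equiv1$, then in the problem of Theorem* 7(b), *for fixed $W_0,\alpha_0,\theta_0$,*

$$
\lim_{r_0\to+\infty}\mathbf P(r_k\to\infty)=1.
$$

Two limitations should be noted. The probability in Theorem 7(b) may be extremely small. Also, the example uses the precise form of (1), in which $W_k$ enters the trace with parameter $\theta_{k-1}$ and is subtracted in the temporal difference with parameter $\theta_k$. It does not apply to variants, such as that of [12], which use $\theta_k$ in both places.

## 3. Overview of the proofs

Boundedness requires only that $\theta_k$ be slow relative to the mixing of the chain. We make this precise with a bound on $\log|r_k|$ that holds for arbitrary motion of $\theta_k$. Even without any averaging, $\log|r_k|$ is at most of order $t_k$. Condition (4) says that $\theta_k$ eventually slows down despite such growth.

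A temporal difference critic has more structure. With fixed features, a telescoping identity gives $|r_k|=O(t_k)$ along every sequence of states and actions. Pathwise analysis of temporal difference methods goes back at least to Schapire and Warmuth [11]. When the features move by $\beta_k|r_k|$ per step, the worst-case size $R$ of the critic behaves, heuristically, like a solution of

$$
\mathrm dR/\mathrm dt=1+\beta(t)R^2 .
$$

The critical decay for this Riccati equation is $\beta(t)\asymp t^{-2}$, as in the oscillation criteria of Kneser and Hille [4]. We prove the corresponding upper bound, and then construct a sequence of actions that attains it up to constants.

That sequence is atypical, but it is needed only until $\beta_kr_k$ is of order one. From then on, a step of the actor can reverse the sign of the feature just observed. This changes the sign of the critic's mean drift, and typical sample paths sustain the growth.

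Below, $C$ and $c$ denote positive constants that may change from line to line. We use two consequences of Assumption 1:

$$
\gamma_kt_k\to0,\qquad \sum_{k\ge n}\gamma_k/t_k^2\le2/t_n. \tag{5}
$$

The first follows from $\gamma_kt_k\le\gamma_kt_n+\sum_{l\ge n}\gamma_l^2$. The second follows from $t_{k+1}\le2t_k$ by telescoping.

## 4. Bounds on the iterates

In this section, Assumptions 2–4 hold. Let $\nu_k=L(Y_k)|\theta_k-\theta_{k-1}|$. The first lemma is the usual Poisson equation decomposition [1], with the term due to the motion of $\theta_k$ kept separate.

**Lemma 9.** *Let $f$ be an entry of $h$ or $G$. Let $v_k$ be a bounded adapted sequence such that $(v_{k+1}-v_k)/\gamma_k$ has bounded moments. There are $D_k$ with $|D_k|\le\nu_k$ such that*

$$
\sum_{k\ge1}\gamma_kv_k\big(f_{\theta_k}(Y_{k+1})-\bar f(\theta_k)-D_k\big)
$$

*converges, w.p.*1.

**Proof.** Put

$$
Q_k=(P_{\theta_{k-1}}\hat f_{\theta_{k-1}})(Y_k),\qquad D_k=(P_{\theta_k}\hat f_{\theta_k})(Y_k)-Q_k,
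$$

$$
N_{k+1}=\hat f_{\theta_k}(Y_{k+1})-(P_{\theta_k}\hat f_{\theta_k})(Y_k).
$$

By the Poisson equation, $Q_k$ has bounded moments, and the expression in parentheses in the lemma equals $N_{k+1}+Q_k-Q_{k+1}$. The series $\sum\gamma_kv_kN_{k+1}$ is a martingale bounded in $L^2$.

Sum the remaining series by parts. The boundary term $\gamma_kv_kQ_{k+1}$ tends to zero because $\sum\gamma_k^2\mathbf EQ_{k+1}^2<\infty$. Finally,

$$
\sum_k\mathbf E|(\gamma_{k+1}v_{k+1}-\gamma_kv_k)Q_{k+1}|\le C\sum_k(\gamma_k-\gamma_{k+1}+\gamma_k^2)<\infty.\qquad\square
$$

Let $V(r)=\frac12\log(1+|r|^2)$ and $M_{k+1}=|h_{\theta_k}(Y_{k+1})|+|G_{\theta_k}(Y_{k+1})|+|\xi_{k+1}|$. Then

$$
|r_{k+1}-r_k|\le\gamma_kM_{k+1}\sqrt{1+|r_k|^2},\qquad V(r_{k+1})\le V(r_k)+\gamma_kM_{k+1}. \tag{6}
$$

**Lemma 10.** *There is a random variable $\Xi$, finite w.p.*1, *and for each $d\ge1$ a constant $C_d$, such that*

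$$
V(r_l)\le V(r_n)+\Xi+C_d\sum_{k=n}^{l-1}\gamma_k\nu_k^d\qquad\text{for all }l\ge n\ge1.
$$

**Proof.** Since $\log(1+x)\le x$,

$$
V(r_{k+1})-V(r_k)\le\frac{r_k'(r_{k+1}-r_k)}{1+|r_k|^2}+\frac12\gamma_k^2M_{k+1}^2 .
$$

In the first term, each entry of $h$, $G$ and $\xi$ is multiplied by $\gamma_k$ and by two coordinates of the unit vector $(1,r_k)/\sqrt{1+|r_k|^2}$. By (6), this vector moves by at most $2\gamma_kM_{k+1}$ in one step. Apply Lemma 9 to the terms in $h$ and $G$, and martingale convergence to the terms in $\xi$. We get

$$
V(r_{k+1})-V(r_k)\le\gamma_k\left[\frac{r_k'(\bar h(\theta_k)-\bar G(\theta_k)r_k)}{1+|r_k|^2}+C\nu_k\right]+\zeta_k,
$$

where $\sum\zeta_k$ converges w.p.1. For a suitable constant $R$, the bracket is at most $C\nu_k-\kappa/2\le C_d\nu_k^d$ whenever $|r_k|>R$.

Let $j$ be the smallest index in $[n,l]$ such that $|r_k|>R$ for all $j\le k<l$. Either $j=n$, or $|r_{j-1}|\le R$ and (6) bounds $V(r_j)$. Summing from $j$ to $l-1$ proves the lemma, with

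$$
\Xi=\tfrac12\log(1+R^2)+\sup_k\gamma_kM_{k+1}+\sup_{i\le i'}\Big|\sum_{k=i}^{i'}\zeta_k\Big|.\qquad\square
$$

**Lemma 11.** *If Assumption* 5 *holds for some $w$, then $|r_k-\bar r(\theta_k)|\to0$ almost surely on the event $\{\sup_k|r_k|<\infty\}$.*

**Proof.** Fix an integer $R\ge1$. If $X_k$ has bounded moments, then $\sum_k\mathbf E|\beta_kX_k/\gamma_k|^d<\infty$ for some $d$, so $\beta_kX_k=o(\gamma_k)$. Hence, on $\{\sup_k|r_k|\le R\}$, we have $\nu_k\to0$ and $|\theta_{k+1}-\theta_k|=o(\gamma_k)$.

By (6), the vector $Rr_k/\max(R,|r_k|)$ moves by at most $C\gamma_kM_{k+1}$ in one step. Apply Lemma 9 to its coordinates and to $v_k=1$, and treat $\xi$ as before. On the same event,

$$
r_{k+1}=r_k-\gamma_k\bar G(\theta_k)(r_k-\bar r(\theta_k))+\zeta_k+o(\gamma_k),
$$

with $\sum\zeta_k$ convergent. Since $\bar r$ is Lipschitz, the vector $e_k=r_k-\bar r(\theta_k)+\sum_{l\ge k}\zeta_l$ satisfies $e_{k+1}=(I-\gamma_k\bar G(\theta_k))e_k+o(\gamma_k)$. For large $k$, the matrix has norm at most $1-\kappa\gamma_k/2$. Thus $e_k\to0$. □

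## 5. Proof of Theorem 6

*Sufficiency.* Let $d=\max(1,2/\eta)$. Given $c>0$, use (4) to choose $n\ge1$ with $\beta_nw(\mathrm e^{ct_n})\le1$. Define

$$
T=V(r_0)+\sum_{k\le n}\gamma_kM_{k+1}+C_d\sum_{k>n}\gamma_k\big(L(Y_k)K_k\beta_{k-1}/\beta_n\big)^d .
$$

For $k\ge n$ we have $(\beta_k/\beta_n)^d\le(t_n/t_k)^2$. By (5), $\mathbf ET\le Ct_n$, with $C$ independent of $c$ and $n$.

We claim that on the event $\{T+\Xi\le ct_n\}$ we have $V(r_l)\le ct_n$ for all $l\ge n$. For $l=n,n+1$, this follows from (6). Suppose it holds up to time $l-1$. For $n<k<l$ we then have $|r_{k-1}|\le\mathrm e^{ct_n}$, and so $\nu_k\le L(Y_k)K_k\beta_{k-1}/\beta_n$. Lemma 10, started at $n+1$, gives $V(r_l)\le T+\Xi$, which proves the claim.

It follows that

$$
\mathbf P\big(\sup_k|r_k|=\infty\big)\le\mathbf P(\Xi>c/2)+2C/c .
$$

Let $c\to\infty$ and apply Lemma 11.

*Necessity.* Suppose that $\beta_kw(\mathrm e^{ct_k})\ge\delta>0$ for all $k$. Let $X_0=1$, let $X_1,X_2,\dots$ be independent fair signs, and put $Y_{k+1}=(X_k,X_{k+1})$. Take $h=0$, $\xi=0$ and

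$$
G_\theta(x,x')=1-\mathrm e^cx\sin(\pi\theta/\delta).
$$

Assumptions 2–4 hold with $\bar G=1$ and $\hat G_\theta(x,x')=-\mathrm e^c(x+x')\sin(\pi\theta/\delta)$.

Let $\theta_k=\delta X_k/2$ and $r_0=\mathrm e^c$. Then

$$
r_{k+1}=(1+\gamma_k(\mathrm e^c-1))r_k\ge\mathrm e^{c\gamma_k}r_k,
$$

so $r_k\ge\mathrm e^{ct_k}$. Assumption 5 holds because $|H_{k+1}|\le\delta/\beta_k\le w(r_k)$. □

## 6. Proof of Theorem 7(a)

For $k\ge1$, write

$$
\phi_k=\phi_{\theta_{k-1}}(W_k),\qquad\tilde\phi_k=\phi_{\theta_k}(W_k),
$$

$$
\Delta_k=Z_k-Z_{k-1},\qquad B_k=Z_kZ_k'-\lambda Z_{k-1}Z_{k-1}'.
$$

The critic's update becomes

$$
r_{k+1}-r_k=\gamma_kZ_k\big[g(W_k)-\alpha_k+r_k'(\phi_{k+1}-\phi_k)+r_k'(\phi_k-\tilde\phi_k)\big]. \tag{7}
$$

Since $\phi_{k+1}-\phi_k=\Delta_{k+1}-\lambda\Delta_k$, expanding squares gives, for every vector $r$,

$$
2(r'Z_k)\,r'(\phi_{k+1}-\phi_k)=r'(B_{k+1}-B_k)r-(r'\Delta_{k+1})^2-\lambda(r'\Delta_k)^2. \tag{8}
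$$

The constants in this section do not depend on $\{\beta_k\}$ or on the sample path. The sequences $\alpha_k,Z_k,B_k$ are bounded, so $|r_{k+1}-r_k|\le C\gamma_k(1+|r_k|)$. Choose $k_1\ge1$ such that $\gamma_k|B_k|\le1/2$ for $k\ge k_1$, and put

$$
\rho_k=(1+|r_k|^2-\gamma_kr_k'B_kr_k)^{1/2}.
$$

Then $\rho_k^2$ is within a factor 2 of $1+|r_k|^2$. Also, $|\phi_k-\tilde\phi_k|\le C\beta_{k-1}|r_{k-1}|$. By (7) and (8), for $k>k_1$,

$$
|r_{k+1}|^2-|r_k|^2\le\gamma_kr_k'(B_{k+1}-B_k)r_k+C\gamma_k\rho_k+C\gamma_k\beta_{k-1}\rho_{k-1}\rho_k^2+C\gamma_k^2\rho_k^2 .
$$

Replacing $\gamma_kr_k'B_{k+1}r_k$ by $\gamma_{k+1}r_{k+1}'B_{k+1}r_{k+1}$ costs at most $C(\gamma_k-\gamma_{k+1}+\gamma_k^2)\rho_k^2$. Using $\rho_{k+1}-\rho_k\le(\rho_{k+1}^2-\rho_k^2)/(2\rho_k)$, we obtain

$$
\rho_{k+1}\le(1+\zeta_k)\rho_k+C\gamma_k(1+\beta_{k-1}\rho_{k-1}\rho_k),\qquad\zeta_k=C(\gamma_k-\gamma_{k+1}+\gamma_k^2).
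$$

Since $\sum\zeta_k<\infty$, the sequence $v_k=\rho_k/\prod_{l<k}(1+\zeta_l)$ satisfies

$$
v_{k+1}\le v_k+C_1\gamma_k(1+\beta_{k-1}v_{k-1}v_k).
$$

Take a constant $C_2\ge2C_1$ that bounds $v_{k_1}$ and $v_{k_1+1}$, and let $\delta=1/(2C_2^2)$. If $v_{k-1}\le C_2t_{k-1}$ and $v_k\le C_2t_k$, then $\beta_{k-1}v_{k-1}v_k\le2C_2^2\delta=1$, and hence $v_{k+1}\le C_2t_{k+1}$. By induction, $|r_k|\le Ct_k$ on every sample path.

Consequently $\nu_k\le CL(Y_k)/t_k$, and $\mathbf E\sum_k\gamma_k\nu_k^2<\infty$ by (5). Lemma 10, with $d=2$, shows that the critic is bounded w.p.1. Lemma 11, with $w(x)=1+x$, completes the proof. □

## 7. A single-state example

There are $N$ actions $u=0,\dots,N-1$, where $N$ is even. We write $U_k$ for $W_k$. With $\omega_u=2\pi u/N$, let

$$
\mu_\theta(u)=\frac{1+\varepsilon\sin(\theta+\omega_u)}N,\qquad g(u)=(-1)^u+\tfrac18\cos\omega_u .
$$

We take $\varepsilon$ small and $N$ large, depending only on $\lambda$. Then $J(\theta)=(\varepsilon/16)\sin\theta$, and the compatible feature is

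$$
\phi_\theta(u)=\psi_\theta(u)=\varepsilon q(\theta+\omega_u),\qquad q(x)=\frac{\cos x}{1+\varepsilon\sin x}.
$$

Note that $q$ and $q'$ are within $O(\varepsilon)$ of $\cos$ and $-\sin$. We require $\varepsilon\le(1-\lambda)/16$, so that $|Z_k|\le2\varepsilon/(1-\lambda)\le1/8$.

**Lemma 12.** *This problem is regular.*

**Proof.** Let $y=(u,z,u',z')$, with $|z|,|z'|\le1/8$. For the vector $(\alpha,r)$,

$$
h_\theta(y)=\begin{pmatrix}g(u)\\ g(u)z\end{pmatrix},\qquad
G_\theta(y)=\begin{pmatrix}1&0\\ z&z(\psi_\theta(u)-\psi_\theta(u'))\end{pmatrix}.
$$

Each entry has the form $f_\theta=f^0_\theta(u,u')+zf^1_\theta(u,u')$. Let $U,U'$ be independent with law $\mu_\theta$, and put $\bar f(\theta)=\mathbf E[f^0_\theta(U,U')+\psi_\theta(U)f^1_\theta(U,U')]$. For fixed $\theta$, the actions are independent and $\mathbf E\psi_\theta(U)=0$. Therefore

$$
(P_\theta^jf_\theta)(y)=\bar f(\theta)+\lambda^{j-1}z'\,\mathbf Ef^1_\theta(U,U'),\qquad j\ge2 .
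$$

Thus $\hat f_\theta=\sum_{j\ge0}(P^j_\theta f_\theta-\bar f(\theta))$ solves the Poisson equation. The functions $\bar f$, $\hat f_\theta$ and $P_\theta\hat f_\theta$ are bounded and uniformly Lipschitz in $\theta$. Finally, $\bar G(\theta)=\mathrm{diag}(1,\mathbf E\psi_\theta(U)^2)$, and $\mathbf E\psi_\theta(U)^2\ge\varepsilon^2/3$. □

Define the *phase* $x_k=\theta_{k-1}+\omega_{U_k}$, modulo $2\pi$, and the *effective step* $s_k=\varepsilon^2\beta_k\Gamma(r_k)r_k$. Then

$$
\theta_k-\theta_{k-1}=s_{k-1}q(x_k)^2,\qquad\phi_k=\varepsilon q(x_k),\qquad\tilde\phi_k=\varepsilon q\big(x_k+s_{k-1}q(x_k)^2\big). \tag{9}
$$

Let $\mathscr F_k$ be generated by $U_0,\dots,U_k$, and put $m_k=-\mathbf E[Z_k\tilde\phi_k\,|\,\mathscr F_{k-1}]$.

**Lemma 13.** *If $s_{k-1}\in[3,3.3]$, then $m_k\ge\varepsilon^2/20$. If $s_{k-1}\in[6.2,6.4]$, then $m_k\le-\varepsilon^2/20$.*

**Proof.** Let $\langle\cdot\rangle$ denote the average over $x\in[0,2\pi]$. Substitute $Z_k=\lambda Z_{k-1}+\phi_k$ and (9) in the definition of $m_k$. Replace $q$ by $\cos$, the law of $U_k$ by the uniform law, and the resulting sum by an integral. The coefficient of $Z_{k-1}$ becomes a multiple of $\langle\cos(x+s\cos^2x)\rangle$, which is zero by the substitution $x\mapsto x+\pi$. Hence, uniformly for $0\le s_{k-1}\le7$,

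$$
m_k=-\varepsilon^2F(s_{k-1})+O\Big(\frac{\varepsilon^2(\varepsilon+1/N)}{1-\lambda}\Big),
$$

where

$$
F(s)=\langle\cos x\,\cos(x+s\cos^2x)\rangle=\langle\cos^2x\,\cos(s\cos^2x)\rangle .
$$

We have $|F'|\le\langle\cos^4x\rangle=3/8$. The variable $y=\cos2x$ is symmetrically distributed, so

$$
F(\pi)=-\tfrac12\langle y\sin(\pi y/2)\rangle\le-\tfrac12\langle y^2\rangle=-\tfrac14,
$$

$$
F(2\pi)=-\tfrac12\langle\cos\pi y\rangle=-\tfrac12\sum_{j\ge0}\frac{(-\pi^2/4)^j}{(j!)^2}>0.15 .
$$

Thus $F\le-1/10$ on the first interval and $F\ge1/10$ on the second. The claim follows for small $\varepsilon$ and large $N$. □

Let $\Gamma\equiv1$ or $\Gamma=\Gamma_p$. For $s>0$, let $\ell_k(s)$ be the value of $\log r_k$ at which $s_k=s$. Then $\ell_k(s)\to\infty$. Since $\Gamma$ is eventually non-increasing, $\ell_k(s')-\ell_k(s)\ge\log(s'/s)$ for $s'>s$ and large $k$.

**Lemma 14.** *Suppose that $\ell_{k+1}(s)-\ell_k(s)=o(\gamma_k)$ for each $s>0$. There are numbers $p_n\to0$, independent of $r_0$, such that*

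$$
\mathbf P(3\le s_k\le6.4\ \text{ for all }k\ge n\,|\,\mathscr F_n)\ge1-p_n\qquad\text{on }\{3.2\le s_n\le6.3\}.
$$

**Proof.** If $s_k\ge3$, then $r_k\ge\mathrm e^{\ell_k(3)}$, which tends to infinity. Dividing (7) by $r_k$ therefore gives

$$
\log r_{k+1}-\log r_k=\gamma_k(m_k+\chi_k+o(1)),\qquad\chi_k=Z_k\phi_{k+1}-(Z_k\tilde\phi_k+m_k), \tag{10}
$$

where the $o(1)$ term has a deterministic bound. The two terms of $\chi_k$ are bounded martingale differences, given $\mathscr F_k$ and $\mathscr F_{k-1}$ respectively. By Kolmogorov's inequality, outside an event of conditional probability at most $C\sum_{k\ge n}\gamma_k^2$, we have

$$
\Big|\sum_{k=i}^{i'}\gamma_k\chi_k\Big|\le\frac1{100}\qquad\text{for all }i'\ge i>n .
$$

Assume these bounds, with $n$ large. Suppose that $s_k$ first leaves $[3,6.4]$ at time $l>n$, and that $s_l<3$. Let $j\in[n,l)$ be the last time with $s_j\ge3.2$. The quantity $\log r_k-\ell_k(3)$ is at least $\log(3.2/3)$ at time $j$ and is negative at time $l$.

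Its first two increments after time $j$ (or its only one, if $l=j+1$) are $O(\gamma_n)$. For $j+2\le k<l$ we have $s_{k-1}\in[3,3.2]$, so its increment is at least $\gamma_k\chi_k$, by (10) and Lemma 13. Hence $\log(3.2/3)\le1/100+O(\gamma_n)$, which is false.

The case $s_l>6.4$ is excluded in the same way. We use $\ell_k(6.4)$, the last time with $s_j\le6.3$, and the inequality $\log(6.4/6.3)>1/100$. □

**Proof of Theorem 8.** The first statement follows from Theorem 6 with $w(x)=\log^p(\mathrm e+x)$.

For the second, the increments of $\ell_k(s)$ are $O(1/k)$ if $\Gamma\equiv1$, and $O(k^{b/p-1})$ if $\Gamma=\Gamma_p$. Under the hypotheses, both are $o(\gamma_k)$, so Lemma 14 applies.

Let $\tau$ be the first time at which $s_k\le6.3$. Since $r_{k+1}\ge r_k/2-C$ whenever $r_k\ge0$, the time $\tau$ exceeds any given $n$ once $r_0$ is large enough. If $n$ is large and $\tau<\infty$, then (10), applied at time $\tau-1$, shows that $s_\tau\ge3.2$. Thus, with probability at least $1-\sup_{k\ge n}p_k$, we have $s_k\ge3$ for all $k$. On this event, $r_k\to\infty$. □

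## 8. Proof of Theorem 7(b)

Now $\Gamma\equiv1$. It remains to reach the interval of Lemma 14 from an arbitrary initial condition.

**Lemma 15.** *There is $\delta^*\ge1$, depending only on $\lambda$, with the following property. If $\liminf_k\beta_kt_k^2\ge\delta^*$, then for every initial condition and every $n_0$, some finite sequence of actions leads to $s_k\in[3.2,6.3]$ at a time $k\ge n_0$.*

**Proof.** *Step 1: the actions.* Repeat the action $U_0$ up to a large time $n\ge n_0$. During this period, $\alpha_k$ tends monotonically to $g(U_0)$, and $r_{k+1}-r_k=(\alpha_{k+1}-\alpha_k)Z_k$. Hence $r_n$ is bounded independently of $n$. For large $n$, we have $|\alpha_k|\le2$ for all $k\ge n$, and so

$$
|r_{k+1}-r_k|\le\gamma_k(1+|r_k|)/2,\qquad k\ge n. \tag{11}
$$

Define signs $\sigma_k$ and sums $A_k=\sum_{l=n}^{k-1}\gamma_l\sigma_l$ as follows. Use $+1$ until $A_k\ge1/8$, then $-1$ until $A_k\le-1/8$, and so on. This divides time into blocks $I_j=\{k_j,\dots,k_{j+1}-1\}$ of constant sign. For large $n$, each block satisfies $1/8\le\sum_{k\in I_j}\gamma_k\le1/3$.

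For $k>n$, the *target phase* is $\pi/3$ if $\sigma_k=1$ and $4\pi/3$ if $\sigma_k=-1$. We require that $(-1)^{U_k}=\sigma_k$ and that $x_k$ be within $4\pi/N$ of the target. We keep $U_k=U_{k-1}$ if this meets both requirements. Otherwise we switch to an action of the right parity whose phase is within $2\pi/N$ of the target. For small $\varepsilon$ and large $N$, this ensures $\sigma_kq(x_k)\in[0.45,0.55]$.

If $s_k$ ever reaches $3.2$ after time $n$, then by (11) it is at most $6.3$ at the first such time, and we are done. Suppose, for a contradiction, that $s_k<3.2$ for all $k\ge n$.

Put

$$
R_j=r_{k_j},\qquad e_j=\gamma_{k_j}(1+|R_j|),\qquad\Theta_j=\sum_{k_j<k<k_{j+1}}\gamma_k|\theta_k-\theta_{k-1}|.
$$

By (11),

$$
|r_k-R_j|\le(1+|R_j|)/5,\qquad k_j\le k\le k_{j+1}. \tag{12}
$$

By (7), $R_{j+1}-R_j=S_1+S_2+S_3$, where, with sums over $I_j$,

$$
S_1=\sum\gamma_kZ_k(g(U_k)-\alpha_k),\qquad S_2=\sum\gamma_kr_kZ_k(\phi_{k+1}-\phi_k),\qquad S_3=\sum\gamma_kr_kZ_k(\phi_k-\tilde\phi_k).
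$$

Each individual summand is $O(e_j)$. In Steps 2–4, we consider a block with $|s_k|\le3.2$ for $k_j-1\le k<k_{j+1}$, and the constants depend only on $\lambda$. Step 5 verifies the lower bound on $s_k$ inductively.

*Step 2: the rewards.* For $k>n$,

$$
\alpha_{k+1}-A_{k+1}=(1-\gamma_k)(\alpha_k-A_k)+\gamma_k(g(U_k)-\sigma_k-A_k).
$$

We have $|g(U_k)-\sigma_k|\le1/8$ and $|A_k|\le1/8+\gamma_n$. Hence

$$
|\alpha_k|\le3/8+2\gamma_n+3\mathrm e^{-(t_k-t_{n+1})}.
$$

There is thus an absolute constant $j_0\ge1$ such that $|\alpha_k|\le1/2$ in all blocks $j\ge j_0$. From now on we consider only these blocks. In them, $\sigma_k(g(U_k)-\alpha_k)\ge3/8$.

Since $\sigma_k\phi_k\ge0.45\varepsilon$ throughout a block, we have $\sigma_kZ_k\ge\varepsilon/4$ except at a bounded number of its initial times. Therefore

$$
S_1\ge c-Ce_j. \tag{13}
$$

*Step 3: the cost of switching.* Over the block, both the size and the total variation of $\gamma_kr_k$ are $O(e_j)$. Apply (8) with $r=1$, and sum the terms in $B_k$ by parts. Shifting the index of $\Delta_{k+1}$ costs a further $O(e_j)$. This gives

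$$
|S_2|\le Ce_j+\max_{k\in I_j}|r_k|\,\sum_{k\in I_j}\gamma_k\Delta_k^2 .
$$

Within the block, consecutive phases are at most $8\pi/N$ apart. When the action is kept, the phase moves by $\theta_{k-1}-\theta_{k-2}$. Between two switches, $\theta$ travels at least $2\pi/N$. Counting the two kinds of steps separately, we find for every $l\in I_j$ that

$$
\sum_{k_j<k\le l}\operatorname{dist}(x_k,x_{k-1})^2\le C+\frac{40\pi}N\sum_{k_j<k\le l}|\theta_k-\theta_{k-1}|.
$$

Next, $\Delta_k=\lambda\Delta_{k-1}+\phi_k-\phi_{k-1}$ and $|q'|\le2$. By convexity,

$$
\Delta_k^2\le\lambda\Delta_{k-1}^2+\frac{4\varepsilon^2}{1-\lambda}\operatorname{dist}(x_k,x_{k-1})^2 .
$$

Take $N$ so large that $160\pi/((1-\lambda)^2N)\le1/64$. Then

$$
\sum_{k_j\le k\le l}\Delta_k^2\le C+\frac{\varepsilon^2}{64}\sum_{k_j<k\le l}|\theta_k-\theta_{k-1}|.
$$

This holds for every $l\in I_j$, so summation by parts lets us insert the non-increasing weights $\gamma_k$. We conclude that

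$$
|S_2|\le Ce_j+\frac{\varepsilon^2}{64}\,\Theta_j\max_{k\in I_j}|r_k|. \tag{14}
$$

*Step 4: the gain from the moving feature.* Suppose that $R_j\ge1$. By (12), $R_j/2\le r_k\le2R_j$ in the block. By (9), for $k_j<k<k_{j+1}$,

$$
0<s_{k-1}/5\le\theta_k-\theta_{k-1}\le s_{k-1}/3<1.07 .
$$

On the arc from $x_k$ to $x_k+1.07$, we have $\sigma_k\sin x\ge0.8$, and hence $-\sigma_kq'(x)\ge1/2$. Thus

$$
\sigma_k(\phi_k-\tilde\phi_k)\ge\frac\varepsilon2(\theta_k-\theta_{k-1}).
$$

With the bound on $\sigma_kZ_k$ from Step 2, this gives

$$
S_3\ge\frac{\varepsilon^2}{16}R_j\Theta_j-Ce_j .
$$

By (14), $|S_2|\le(\varepsilon^2/32)R_j\Theta_j+Ce_j$. For large $n$, we also have $\beta_k\ge\delta^*/(2t_k^2)$ for $k\ge n$, so $\Theta_j\ge c\,\delta^*R_j/t_{k_j}^2$. Adding (13),

$$
R_{j+1}-R_j\ge c\big(1+\delta^*R_j^2/t_{k_j}^2\big)-Ce_j .
$$

Now $e_j\le\gamma_{k_j}t_{k_j}(1+R_j^2/t_{k_j}^2)$, so by (5) the error can be absorbed when $n$ is large. There is therefore $c_0>0$, depending only on $\lambda$, such that

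$$
R_{j+1}-R_j\ge c_0\big(1+\delta^*R_j^2/t_{k_j}^2\big)\qquad\text{if }R_j\ge1. \tag{15}
$$

We take $c_0$ to be at most half the constant $c$ in (13).

*Step 5: the contradiction.* By (12), $R_{j_0}\ge-R$ for some $R\ge1$ independent of $n$. If $R_j\ge-R$, then (11) and (12) bound $r_k$ from below for $k_j-1\le k<k_{j+1}$. For large $n$, this gives $|s_k|\le3.2$ at those times, so the preceding steps apply.

If $-R\le R_j<1$, then $\Theta_j$ and $S_3$ are $O(\beta_n)$ by (9), and $e_j=O(\gamma_n)$. By (13) and (14), $R_{j+1}-R_j\ge c_0$ for large $n$. Together with (15), induction now gives $R_{j+1}\ge R_j+c_0$ for all $j\ge j_0$.

For large $j$, we thus have $R_j\ge c_0j/2$. We also have $t_{k_j}\le t_n+j/3\le j$ and $R_{j+1}\le2R_j$. By (15),

$$
\frac1{R_j}-\frac1{R_{j+1}}\ge\frac{R_{j+1}-R_j}{2R_j^2}\ge\frac{c_0\delta^*}{2j^2}.
$$

Summing from $j$ to infinity yields

$$
\frac2{c_0j}\ge\frac1{R_j}\ge\frac{c_0\delta^*}{2j}.
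$$

This is impossible for $\delta^*=1+4/c_0^2$. □

We can now finish the proof of Theorem 7(b). Since $\ell_{k+1}(s)-\ell_k(s)=\log(\beta_k/\beta_{k+1})=o(\gamma_k)$, Lemma 14 applies. Choose $n_0$ such that $p_k\le1/2$ for $k\ge n_0$. Every action has conditional probability at least $1/(2N)$, so the finite sequence given by Lemma 15 occurs with positive probability. Hence, with positive probability,

$$
3\le\varepsilon^2\beta_kr_k\le6.4\qquad\text{for all large }k. \tag{16}
$$

Finally, at every time there is an action whose phase $x$ satisfies $q(x)^2\in[1/12,1/7]$. By the conditional Borel–Cantelli lemma, runs of 26 consecutive such actions occur infinitely often, w.p.1. On the event (16), every late run moves $\theta_k$ forward by more than $2\pi$, in steps of size between $1/4$ and $1$. Thus $\sin\theta_k\ge\cos\frac12$ infinitely often, and $\sin\theta_k\le-\cos\frac12$ infinitely often. It follows that $J(\theta_k)=(\varepsilon/16)\sin\theta_k$ does not converge. □
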